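\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\X}{\mathcal X}
\newcommand{\ind}{\mathbf 1}
\allowdisplaybreaks

\title{Exactly When Sliced Distributional Balancing Is Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliced distributional balancing chooses outcome-free weights by comparing each treatment group with the full sample along one-dimensional projections. Only sufficient conditions for its efficiency have been available. We give necessary and sufficient conditions for every criterion that takes an $L^p$ distance between projected distribution functions and an $L^r$ mean over directions, $1\le p,r<\infty$. Let the outcome regressions be $s$-smooth functions of $k$ unknown linear combinations of $d$ bounded covariates, and leave the covariate law and the propensity score unrestricted apart from overlap. For an explicit exponent $\beta=\beta(p,r,k,d)$ and $s\ne\beta$, the weighting estimator with bounded ridge penalty $\lambda_n$ is semiparametrically efficient throughout this model if and only if $n^{1/d}\lambda_n\to\infty$ and $\lambda_n=O(n^{1-\beta/s})$. Efficiency is therefore attainable exactly when $s>d\beta/(d+1)$. For the existing method, which has $r=2$, this threshold equals the minimax boundary $d/2$ when $p\ge2$ and is strictly larger when $p<2$ and $k\ge2$. It is never below $d/2$, even if the outcome depends on one covariate. Changing the mean over directions removes this dependence on the ambient dimension: with $p=2$ and $r=2d$, a single set of nonnegative weights is efficient for all $k$ and all index spaces whenever $s\ge k/2+1$, and it retains the boundary $d/2$ when $k=d$.
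\end{abstract}

\section{Introduction}\label{sec:intro}

Weighting allows an observational study to be designed before its outcomes are seen. Distributional balancing does so by making the weighted covariate distribution of each treatment group close to that of the whole sample. The analyst must choose what ``close'' means. Proposals include kernel distances \citep{WongChan2018,Kallus2020,Santra2026}, the energy distance \citep{HulingMak2024} and the Wasserstein distance \citep{Kong2023}.

\citet{ZCP2026} recently proposed sliced $L^p$ distributional balancing (SLDB). It projects the covariates on a line, takes the $L^p$ distance between cumulative distribution functions (CDFs), and averages its square over directions. They proved that the resulting estimator of the average treatment effect (ATE) is efficient without an outcome model. Their theorem asks both the outcome regressions and the inverse propensity scores to have Sobolev smoothness above $d/2+\max\{1/p,1/2\}$, and it confines the ridge penalty to a narrow range.

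A sufficient condition cannot rank the members of this family. The extra smoothness for $p<2$ might be a defect of the criterion or only of the proof, and the two versions in their simulations behave almost identically. Nor is it known whether one-dimensional comparisons relieve the statistical curse of dimensionality, which is a main reason for slicing. We therefore ask the following.
\begin{center}
\textit{For which criteria, penalties and outcome regressions\\ is sliced balancing efficient, and for which does it fail?}
\end{center}

We answer this question for a two-parameter family in which the quadratic mean over directions is replaced by an $L^r$ mean. The family contains SLDB, energy balancing and balancing in the usual sliced Wasserstein distance. The contributions are as follows.
\begin{itemize}
\item[(a)] \textit{Characterisation}. Theorem~\ref{thm:main} gives necessary and sufficient conditions for efficiency. It needs no smoothness of the propensity score and no covariate density. Theorem~\ref{thm:rate} gives the exact worst-case order of the bias.

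\item[(b)] \textit{The role of $p$}. For $p\ge2$, SLDB reaches the minimax boundary $s>d/2$. For $p<2$ and $d\ge2$ it needs $s>d(d+2/p)/(2d+2)$, however the penalty is tuned. The obstruction is an explicit pinwheel-shaped pattern of confounding.

\item[(c)] \textit{The role of $r$}. With $r\le2$, slicing gains nothing from low-dimensional structure in the outcome. With large $r$ it adapts to an unknown $k$-dimensional index space, under a smoothness requirement that is bounded in $d$.

\item[(d)] \textit{Tuning}. The single choice $\lambda_n=n^{-1/d}\log n$ is efficient whenever any bounded sequence of penalties is. Penalties of order $n^{-1/d}$ or smaller, including zero, are inefficient for every $p$ and $r$.
\end{itemize}

Section~\ref{sec:prelim} gives the setup and reviews earlier results. Section~\ref{sec:method} defines the estimators, Section~\ref{sec:theory} states the theory, and Section~\ref{sec:discussion} discusses its limits. The Appendix contains all proofs.

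\section{Preliminary}\label{sec:prelim}

\subsection{Setup}

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y$. Write $e_a(x)=P(A=a\mid X=x)$, $\mu_a(x)=\E(Y\mid A=a,X=x)$ and $\ind_a=\ind(A=a)$. Let $\Pn$ denote the empirical average, and let $|v|_n^2=n^{-1}\sum_iv_i^2$.

\begin{assumption}[Design]\label{as:design}
The covariates lie in $\X=[0,1]^d$. The potential outcomes satisfy $Y=Y(A)$, and each $Y(a)$ is independent of $A$ given $X$. For some $\eta>0$, $\eta\le e_1\le1-\eta$. The conditional variance of $Y$ given $(A,X)$ is bounded.
\end{assumption}

The covariates may be discrete, continuous or mixed, and $e_1$ need only be measurable. The ATE is $\tau=\E\{\mu_1(X)-\mu_0(X)\}$. Its efficient influence function is
\[
\varphi=(2A-1)\gamma^*\{Y-\mu_A(X)\}+\mu_1(X)-\mu_0(X)-\tau,\qquad \gamma^*=1/e_A(X),
\]
and the efficiency bound is $V=\E\varphi^2$ \citep{Hahn1998}. An estimator is \emph{efficient at $P$} if $\hat\tau-\tau=\Pn\varphi+o_p(n^{-1/2})$ under $P$.

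For $s>0$, let $C^s(\R^k)$ be the Banach space of functions with bounded derivatives up to order $\lceil s\rceil-1$, those of highest order being H\"older continuous with exponent $s-\lceil s\rceil+1$.

\begin{assumption}[Outcome Regression]\label{as:outcome}
For $a=0,1$, $\mu_a(x)=m_a(B_a^\top x)$, where $m_a\in C^s(\R^k)$ and $B_a$ is a $d\times k$ matrix with orthonormal columns.
\end{assumption}

Let $\mathcal P(s,k)$ be the set of laws satisfying both assumptions. The case $k=d$ is the ordinary H\"older model. Our estimators will not use $s$, $k$ or $B_a$.

\subsection{Existing Results}

The theorem of \citet{ZCP2026} assumes the smoothness described above, a covariate density bounded above and below, and $\lambda_n\asymp n^{-\alpha}$ with $0<\alpha<1/(2d-1)$. Earlier, \citet{HMZ2019} proved that signed kernel balancing weights are efficient without augmentation, and without smoothness of the propensity score, when the regression is slightly smoother than the kernel requires. \citet{HirshbergWager2021} treated general function classes for augmented estimators. The dual view of balancing weights through a penalised empirical process, used in Lemma~\ref{lem:competitor}, comes from that work. These papers give sufficient conditions.

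The benchmark for necessity is the minimax theory of \citet{Robins2009}. If the propensity score is unrestricted, no estimator is uniformly $\sqrt n$-consistent when $s<d/2$. In the index model the corresponding boundary is $k/2$, even if the index space is known. This theory does not say whether a given balancing criterion reaches the boundary.

A separate literature compares sliced and ordinary Wasserstein distances \citep{Carlier2025,NWS2026,Zighem2026}. In particular, \citet{Zighem2026} treats mixed norms by interpolating between a uniform and an $L^2$ bound on ridge profiles. Lemma~\ref{lem:ridge} uses the same device. For $p=1$ and $k=d$, Lemmas~\ref{lem:ridge} and~\ref{lem:blind} should be regarded as variants of such comparison results. The adaptation of ridge-function norms to hidden subspaces is familiar in regression \citep{Barron1993,Bach2017}. Finally, the order $n^{-1/2-1/(2d)}$ that appears below is the classical order of half-space discrepancy \citep{Alexander1990}, and Lemma~\ref{lem:path} adapts the spanning path method of \citet{MWW1993}.

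\section{Methodology}\label{sec:method}

\subsection{A Two-Parameter Family of Sliced Criteria}

Let $\sigma$ be the uniform probability measure on the sphere $\mathbb S^{d-1}$, and let $I=[-2d,2d]$. For a function $F$ on $\mathbb S^{d-1}\times I$, put
\[
\|F\|_{p,r}=\Big\{\int\|F(\theta,\cdot)\|_{L^p(I)}^r\,d\sigma(\theta)\Big\}^{1/r}.
\]
For a signed measure $\nu$ on $\X$, let $F_\nu(\theta,t)=\nu\{x:\theta^\top x\le t\}$ and $\|\nu\|=\|F_\nu\|_{p,r}$. Throughout, $p,r\in[1,\infty)$ are fixed. If $\nu$ has total mass zero, then $F_\nu$ vanishes for $t\notin I$, so restricting to $I$ changes nothing.

For a difference of two probability measures and $r=2$, $\|\nu\|^2$ is the SLDB discrepancy. It is a multiple of the energy distance when also $p=2$. For $p=r=1$, $\|\nu\|$ is the usual sliced 1-Wasserstein distance. Larger values of $r$ emphasise the directions in which balance is worst.

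\subsection{Estimation}

Let $\Omega$ be the set of nonnegative weight vectors that sum to one within each treatment group. Define
\[
\nu_{a,w}=\sum_{i:A_i=a}w_i\delta_{X_i}-\frac1n\sum_{i=1}^n\delta_{X_i}.
\]
Following \citet{ZCP2026}, let $\hat w$ minimise
\begin{equation}\label{eq:objective}
\mathcal J(w)=\|\nu_{1,w}\|^2+\|\nu_{0,w}\|^2+\|\nu_{1,w}-\nu_{0,w}\|^2+\lambda_n\|w\|_2^2
\end{equation}
over $\Omega$, and set $\hat\tau=\sum_i\hat w_i(2A_i-1)Y_i$. The penalties $\lambda_n\ge0$ form a bounded deterministic sequence. If $\lambda_n=0$, any measurable minimiser chosen without the outcomes is allowed. If a treatment group is empty, set $\hat\tau=0$. We write $\hat\gamma=n\hat w$ and $\hat\nu_a=\nu_{a,\hat w}$.

The problem is convex for all $p$ and $r$. Along each direction it is evaluated from sorted projections, as in SLDB. Changing $r$ only changes how the directions are combined.

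\section{Theory}\label{sec:theory}

\subsection{Necessary and Sufficient Conditions}

With $\bar r=\min\{r,2\}$, define
\begin{equation}\label{eq:beta}
\beta=1+\frac{k-1}{\bar r}+\frac{d-k}{r}+\ind(k\ge2)\Big(\frac1p-\frac1{\bar r}\Big)_+,
\qquad s^*=\frac{d}{d+1}\,\beta .
\end{equation}

\begin{theorem}\label{thm:main}
Let $1\le k\le d$ and $s>0$, with $s\ne\beta$. The following are equivalent.
\begin{itemize}
\item[(a)] $\hat\tau$ is efficient at every $P\in\mathcal P(s,k)$.
\item[(b)] $\sqrt n(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,V)$ at every $P\in\mathcal P(s,k)$.
\item[(c)] $n^{1/d}\lambda_n\to\infty$ and $\lambda_n=O(n^{1-\beta/s})$.
\end{itemize}
If (c) fails, then (b) fails at a law with uniform covariates, $1/4\le e_1\le3/4$ and standard normal errors.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Some bounded sequence of penalties makes $\hat\tau$ efficient throughout $\mathcal P(s,k)$ if and only if $s>s^*$. In that case $\lambda_n=n^{-1/d}\log n$ does so.
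\end{corollary}

The two requirements in (c) guard against different failures. A penalty that is too small inflates the variance, even in a randomised trial with no covariate effects. A penalty that is too large leaves a bias, whose order is given next.

\begin{theorem}\label{thm:rate}
Suppose that $s<\beta$ and $n^{1/d}\lambda_n\to\infty$, and let $\varrho_n=(\lambda_n/n)^{s/(2\beta)}$.
\begin{itemize}
\item[(a)] At every $P\in\mathcal P(s,k)$, we have $|\hat\gamma-\gamma^*|_n=o_p(1)$ and
\[
\hat\tau-\tau=\Pn\varphi+o_p(n^{-1/2}+\varrho_n).
\]
\item[(b)] If $a_n>0$ and $\liminf a_n/\varrho_n=0$, there is a fixed $P\in\mathcal P(s,k)$ at which $\hat\tau-\tau$ is not $O_p(a_n)$.
\end{itemize}
\end{theorem}

Three scales explain these results. The penalty makes the optimiser tolerate imbalance of size
\[
\kappa_n=(\lambda_n/n)^{1/2}.
\]
Sampling noise can be balanced by weights close to $\gamma^*$ only down to
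\[
f_n=n^{-1/2-1/(2d)},
\]
for every $p$ and $r$. This forces $\kappa_n/f_n\to\infty$. Finally, a bounded pattern of confounding at frequency $R$ can have norm as small as $R^{-\beta}$, while causing bias $R^{-s}$. The optimiser ignores it once $R^{-\beta}$ falls below $\kappa_n$. This forces $\kappa_n^{s/\beta}=O(n^{-1/2})$.

\subsection{Implications for the Choice of Criterion}

Table~\ref{tab:thresholds} evaluates the threshold for four criteria.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcccc}
\toprule
& & & \multicolumn{3}{c}{$s^*$ at $d=10$}\\
Criterion & $(p,r)$ & $s^*$ for $k\ge2$ & $k=1$ & $k=2$ & $k=10$\\
\midrule
Sliced Wasserstein & $(1,1)$ & $d^2/(d+1)$ & 9.09 & 9.09 & 9.09\\
SLDB & $(1,2)$ & $d(d+2)/(2d+2)$ & 5 & 5.45 & 5.45\\
SLDB, energy & $(p\ge2,\,2)$ & $d/2$ & 5 & 5 & 5\\
High power mean & $(p\ge2,\,2d)$ & $\frac d{d+1}\big(\frac{k+1}2+\frac{d-k}{2d}\big)$ & 1.32 & 1.73 & 5\\
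\bottomrule
\end{tabular}
\caption{\footnotesize Outcome smoothness above which efficiency is attainable, and at or below which it is not.}
\label{tab:thresholds}
\end{table}

First, take $r=2$ and $k=d\ge2$. Then $\beta=d/2+\max\{1/p,1/2\}$, the exponent in the assumption of \citet{ZCP2026}. For $\lambda_n\asymp n^{-\alpha}$ with $\alpha\ge0$, condition (c) reads
\[
\alpha<1/d\qquad\text{and}\qquad s\ge\beta/(1+\alpha).
\]
Their exponent is thus the exact boundary for a constant penalty, and above it no undersmoothing is needed. Undersmoothing lowers the boundary to $d/2$ when $p\ge2$, but not when $p<2$.

The reason is geometric. Let the propensity score oscillate across thin needles that radiate from a common point. A hyperplane detects a needle only if it nearly contains it, and it then passes near that point. In each direction, the CDF discrepancy is therefore confined to a short interval. An $L^p$ norm with $p<2$ discounts such a discrepancy relative to sampling noise, which is spread over the whole range.

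Second, $s^*$ does not decrease below $d/2$ for any $k$ when $r\le2$. Confounding through one covariate is visible from only a small cap of directions, and a low power mean dilutes it. Squaring before averaging is nevertheless valuable: the usual sliced Wasserstein distance needs almost twice as many derivatives.

Third, large $r$ gives adaptation. For $p\ge2$ and $r=2d$ we have $s^*<k/2+1$ in every dimension. As $r\to\infty$,
\[
s^*\to\frac k2+\frac{d-k}{2(d+1)},
\]
which is within half a derivative of the boundary for a known index space. The same weights work for all $k$ and all index spaces, so outcomes driven by different covariates can share one design.

\begin{remark}[Sums of Index Functions]
The bias is linear in $\mu_a$. With $\lambda_n=n^{-1/d}\log n$, the proof therefore also gives efficiency when $\mu_a$ is a finite sum of index functions, each smoother than its own threshold. For $p\ge2$ and $r=2d$ this covers additive and projection pursuit models with $C^{3/2}$ components, whatever $d$ is.
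\end{remark}

\subsection{Sampled Directions, Sobolev Classes and Inference}

In practice $\sigma$ is replaced by the empirical measure of $L_n$ independent uniform directions, drawn independently of the data.

\begin{proposition}\label{prop:sampled}
Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold} hold with sampled directions if $L_n\ge cn^{\max\{1,(d+1)/(2\beta)\}}$ for some $c>0$. For $r\le2$ this condition is $L_n\ge cn$.
\end{proposition}

\begin{proposition}\label{prop:sobolev}
Let $r=2$ and $k=d\ge2$. Theorem~\ref{thm:main}, Corollary~\ref{cor:threshold} and Proposition~\ref{prop:sampled} also hold when Assumption~\ref{as:outcome} is replaced by the requirement that $\mu_a\in W^{s,2}(\X)$ and that $X$ has a bounded density.
\end{proposition}

The characterisation thus applies to the SLDB estimator as \citet{ZCP2026} define it, and in their smoothness scale.

\begin{remark}[Inference]
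Under Assumptions~\ref{as:design} and~\ref{as:outcome} and condition (c), Lemma~\ref{lem:recovery} gives $|\hat\gamma-\gamma^*|_n=o_p(1)$. Conditioning on covariates and treatments then gives $\Pn(\hat\gamma-\gamma^*)^2(Y-c)^2=o_p(1)$ for each constant $c$. The plug-in variance estimator $\Pn\{\hat\gamma(2A-1)(Y-c)-\hat\tau\}^2$ of \citet{ZCP2026} therefore converges to $\mathrm{Var}\{\gamma^*(2A-1)(Y-c)\}\ge V$. Their conservative Wald interval remains valid under these weaker conditions.
\end{remark}

\section{Discussion}\label{sec:discussion}

Every criterion in the family identifies equality of distributions, and all have the same noise floor $f_n$. They differ in how small they allow real confounding to appear. For $k=d$, the criteria that reach the minimax boundary in dimension $d\ge2$ are exactly those with $p\ge2$ and $r\ge2$. Among these, a larger $r$ strictly lowers the threshold whenever $k<d$.

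The results have limits. They are asymptotic at a fixed law and a fixed $d$, their constants depend on $d$, and we report no numerical experiments. The number of directions allowed by Proposition~\ref{prop:sampled} grows quickly with $r$, so the statistical gain may be computationally expensive. We do not treat data-driven penalties or $p,r=\infty$. At $s=\beta$ we determine that efficiency is attainable, but not the full range of admissible penalties. When $\lambda_n=O(n^{-1/d})$, we prove inefficiency without identifying a limit law.

\appendix
\section{Proofs}

\subsection{Conventions}

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $R$. We write $\nu(g)=\int g\,d\nu$, and $p',r'$ for the conjugate exponents. The symbols $\zeta_i$ denote independent uniform signs. Since $F_\nu(\theta,t)=\nu(\X)$ for $t\in[d,2d]$,
\begin{equation}\label{eq:basic}
|\nu(\X)|\le\|\nu\|\le C|\nu|(\X),\qquad \|F_\nu\|_{1,1}\le C\|\nu\|.
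\end{equation}
By duality, $\|\nu\|=\sup_{u\in\mathcal U}\nu(u)$, where $\mathcal U$ consists of the functions
\[
u(x)=\iint \ind(\theta^\top x\le t)\,H(\theta,t)\,dt\,d\sigma(\theta),\qquad \|H\|_{p',r'}\le1 .
\]
This class is convex, symmetric, bounded and equicontinuous, so the suprema below are measurable. For a random measure $\nu$ and $q=\max\{p,r,2\}$, Minkowski's integral inequality gives
\begin{equation}\label{eq:mink}
\E\|\nu\|\le\big\|(\E|F_\nu|^q)^{1/q}\big\|_{p,r}.
\end{equation}
When coordinates are split as $x=(y,z)\in\R^j\times\R^{d-j}$ with $j\ge1$, we split $\theta=(\theta_y,\theta_z)$ likewise and put $W(\theta)=(1+R|\theta_z|)^{-d}$. Because $\sigma(|\theta_z|\le t)\le Ct^{d-j}$,
\begin{equation}\label{eq:cap}
\|W\|_{L^v(\sigma)}\le CR^{-(d-j)/v},\qquad 1\le v\le\infty .
\end{equation}
If $j=d$, there is no $z$ and $W=1$.

\subsection{What the Criterion Detects}

\begin{lemma}\label{lem:ridge}
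Let $m:\R^k\to\R$ satisfy $|m(y)|\le(1+|y|)^{-d-1}$. Suppose that its Fourier transform is supported in $\{R/2\le|\xi|\le2R\}$ with $R\ge1$, or in $\{|\xi|\le2\}$ with $R=1$. For any $B$ with orthonormal columns, there are functions $g_\theta$ such that $m(B^\top x)=\int g_\theta(\theta^\top x)\,d\sigma(\theta)$ on $\X$ and
\[
\|g'\|_{p',r'}\le CR^\beta,\qquad \int\|g_\theta\|_\infty^2\,d\sigma(\theta)\le CR^d .
\]
Consequently $|\int m(B^\top x)\,d\nu|\le CR^\beta\|\nu\|$ for every $\nu$ of total mass zero.
\end{lemma}

\begin{proof}
Rotate coordinates so that $B^\top x=y$. Let $G(x)=m(y)\chi(z)$, where $\chi\in C_c^\infty$ equals one on $\{|z|\le\sqrt d\}$. Fourier inversion in polar coordinates gives the representation, with
\[
g_\theta(t)=c_d\int_\R|\rho|^{d-1}\widehat G(\rho\theta)e^{i\rho t}\,d\rho .
\]
The last assertion follows from the bound on $g'$, H\"older's inequality and the identity $\int g_\theta(\theta^\top x)\,d\nu=-\int g_\theta'(t)F_\nu(\theta,t)\,dt$.

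\emph{A uniform bound.} We claim that
\begin{equation}\label{eq:unif}
\|g'_\theta\|_\infty\le CR^dW(\theta).
\end{equation}
For $R=1$ this follows from the rapid decay of $\widehat G$. In the annular case, $\widehat G(\rho\theta)=0$ for $|\rho|<R/2$. If $|\rho|>4R$ and $\widehat G(\rho\theta)\ne0$, then $|\rho\theta_z|\ge|\rho|/2$. By the decay of $\widehat\chi$, these frequencies contribute $O(1)\le CR^dW$.

It therefore suffices to bound $g'_\theta$ after inserting a factor $\phi(\rho/R)$, where $\phi\in C_c^\infty(\R\setminus\{0\})$ equals one on $\{1/2\le|\rho|\le4\}$. For $N\in\{0,d\}$, the resulting function multiplied by $|\theta_z|^{2N}$ is a convolution of two terms. One is a kernel with $L^1$ norm $CR^{d-2N}$. The other is the integral of $\Delta_z^NG$ over the hyperplane $\{\theta^\top x=t\}$, which is bounded. The two values of $N$ give \eqref{eq:unif}.

\emph{A quadratic bound.} Let
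\[
H(\theta)^2=\int(1+|\rho|/R)^2|\rho|^{2d}|\widehat G(\rho\theta)|^2\,d\rho .
\]
The Hausdorff--Young and H\"older inequalities give
\begin{equation}\label{eq:quad}
\|g'_\theta\|_{L^v(I)}\le CR^{(1/2-1/v)_+}H(\theta),\qquad 0<v\le\infty .
\end{equation}
On the support of $\widehat G$, we have $R|\xi_z|/|\xi|\le1+2|\xi_z|$ and $|\xi|\le2R(1+|\xi_z|)$. Returning to Cartesian coordinates and using the decay of $\widehat\chi$, we obtain
\begin{equation}\label{eq:H}
\|H/W\|_{L^2(\sigma)}\le CR^{(d+1)/2}\|m\|_2 .
\end{equation}
The same calculation with $|\rho|^{2d-2}$ in place of $|\rho|^{2d}$, together with Cauchy--Schwarz in $\rho$, gives $\int\|g_\theta\|_\infty^2\,d\sigma\le CR^d\|m\|_2^2$.

\emph{Combining the bounds.} If $k=1$, then \eqref{eq:unif} and \eqref{eq:cap} give the exponent $d-(d-1)/r'=\beta$.

If $k\ge2$ and $r\ge2$, use $\|H\|_{r'}\le\|W\|_v\|H/W\|_2$ with $1/v=1/2-1/r$. By \eqref{eq:cap}, \eqref{eq:quad} and \eqref{eq:H}, the exponent is
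\[
\Big(\frac1p-\frac12\Big)_++\frac{d+1}2-(d-k)\Big(\frac12-\frac1r\Big)=\beta .
\]

If $k\ge2$ and $r=1$, then \eqref{eq:unif} gives the exponent $d=\beta$. If $k\ge2$ and $1<r<2$, let $\vartheta=2/r'$ and use $\|g'_\theta\|_{p'}\le\|g'_\theta\|_\infty^{1-\vartheta}\|g'_\theta\|_{\vartheta p'}^{\vartheta}$. The exponent is
\[
d(1-\vartheta)+\vartheta\,\frac{d+1}2+\Big(\frac\vartheta2-\frac1{p'}\Big)_+
=1+\frac{d-1}r+\Big(\frac1p-\frac1r\Big)_+=\beta. \qedhere
\]
\end{proof}

A compactly supported $m\in C^s(\R^k)$ has a Littlewood--Paley decomposition $m=\sum_{j\ge0}m_j$. Here $m_j$ is $C2^{-js}$ times a function satisfying the hypotheses of Lemma~\ref{lem:ridge} with $R=2^j$. Taking $k=d$ and $s$ large shows that, for smooth $g$ and $\nu$ of mass zero,
\begin{equation}\label{eq:smooth}
|\nu(g)|\le C_g\|\nu\| .
\end{equation}

The next lemma shows that the exponent $\beta$ is attained by bounded functions. Boundedness is what allows them to be placed in a propensity score.

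\begin{lemma}\label{lem:blind}
Fix a closed cube $U\subset(0,1)^d$. For all large $R$ there are a function $\Gamma\in C_c^\infty(U)$ and a smooth function $\Gamma_0$ of the first $k$ coordinates, both bounded by one, such that
\[
\int\Gamma=0,\qquad \int\Gamma\Gamma_0\ge c,\qquad \|\Gamma_0\|_{C^s}\le CR^s,\qquad \|\Gamma\,dx\|\le CR^{-\beta}.
\]
The constants may depend on $U$.
\end{lemma}

\begin{proof}
We use \emph{needles} if $k\ge2$ and $p<\bar r$, and \emph{cubes} otherwise. If $r\ge2$, put $j=k$. If $r<2$, put $j=2$ for needles and $j=1$ for cubes. In each case \eqref{eq:beta} becomes
\begin{equation}\label{eq:twobetas}
\beta=\frac{j+1}2+\frac{d-j}r\ \ \text{(cubes)},\qquad
\beta=\frac j2+\frac1p+\frac{d-j}r\ \ \text{(needles)}.
\end{equation}
Split $x=(y,z)\in\R^j\times\R^{d-j}$, and let $(y^\circ,z^\circ)$ be the centre of $U$. For needles, also write $y=(y_1,y')$ and $\theta_y=(\theta_1,\theta')$.

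Let $N=d+3$. Take a nonzero $\psi_0\in C_c^\infty((-1,1)^j)$ such that $\psi=\partial_j^N\psi_0$ is bounded by one. Take a nonzero $\chi\in C_c^\infty((-1,1)^{d-j})$ with $0\le\chi\le1$. For a small constant $c_0$ and integer vectors $l$ with $|l|_\infty\le c_0R$, define
\begin{align*}
\psi_l(y)&=\psi\{R(y-y^\circ)-2l\}, && l\in\mathbb Z^j &&\text{(cubes)},\\
\psi_l(y)&=\psi\{(y_1-y_1^\circ)/c_0,\ R(y'-y_1\omega_l)\}, && l\in\mathbb Z^{j-1} &&\text{(needles)},
\end{align*}
where $\omega_l=(y'^{\circ}+4l/R)/y_1^\circ$. The supports are disjoint and have total volume of order one. Put
\[
\Gamma_0=\sum_l\zeta_l\psi_l,\qquad \Gamma(x)=\Gamma_0(y)\,\chi\{(z-z^\circ)/c_0\}.
\]
Derivatives of $\Gamma_0$ of order $i$ are $O(R^i)$. All assertions except the last therefore hold for every choice of signs.

Apart from its sign, the $l$th term of $\Gamma$ is $(\psi\otimes\chi)(w)$ in affine coordinates $x=x_l+T_lw$. Let $F_l$ be its projected CDF, and let $v=T_l^\top\theta$, so that $|v_j|\le1/R$. Consider
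\[
K(t)=\int(\psi_0\otimes\chi)(w)\,\ind(v^\top w\le t)\,dw .
\]
Integration by parts gives $F_l(\theta,t)=|\det T_l|\,v_j^NK^{(N)}(t-\theta^\top x_l)$. Moreover $|K^{(N)}|\le C|v|^{-N}$, and $K^{(N)}$ vanishes outside $[-\sqrt d|v|,\sqrt d|v|]$. Hence
\begin{equation}\label{eq:atom}
|F_l(\theta,t)|\le C|\det T_l|\,(R|v|)^{-N}\,\ind\{|t-\theta^\top x_l|\le\sqrt d\,|v|\}.
\end{equation}

For cubes, $|\det T_l|\asymp R^{-j}$ and $|v|\asymp D=R^{-1}+|\theta_z|$. At most $CR^jD$ of the indicators in \eqref{eq:atom} are nonzero. This is a count of lattice points in a slab if $|\theta_y|\ge1/2$, and is trivial otherwise. Therefore
\[
\Big(\sum_lF_l^2\Big)^{1/2}\le CR^{-(j+1)/2}(RD)^{1/2-N}\le CR^{-(j+1)/2}W(\theta).
\]

For needles, let $\pi_l=\theta_1+\omega_l^\top\theta'$. Then $|\det T_l|\asymp R^{1-j}$ and $v=(c_0\pi_l,\theta'/R,c_0\theta_z)$. Since $|\pi_l|+|\theta'|+|\theta_z|\ge c$, we have $|v|\asymp D_l=R^{-1}+|\pi_l|+|\theta_z|$. Also $|\theta^\top x_l|=|y_1^\circ\pi_l+\theta_z^\top z^\circ|\le CD_l$, so $F_l$ vanishes unless $|t|\le CD_l$. Thus
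\[
|F_l|\le CR^{1-j}(RD_l)^{-1}(1+R|t|)^{-2}W(\theta).
\]
We have $\sum_l(RD_l)^{-2}\le CR^{j-2}$. Indeed, if $|\theta'|$ exceeds a small constant, the sum along the coordinate where $\theta'$ is largest in absolute value is bounded. Otherwise $D_l\ge c$ for all $l$. It follows that
\[
\Big(\sum_lF_l^2\Big)^{1/2}\le CR^{-j/2}(1+R|t|)^{-2}W(\theta).
\]

In both cases, Khintchine's inequality with \eqref{eq:mink}, \eqref{eq:cap} and \eqref{eq:twobetas} gives $\E\|\Gamma\,dx\|\le CR^{-\beta}$. Fix signs for which this bound holds.
\end{proof}

\subsection{How Closely the Sample Can Be Balanced}

We use a theorem of \citet{ChazelleWelzl1989}. Any $n$ points of $\R^d$ can be ordered so that every half-space separates at most $C_dn^{1-1/d}$ pairs of consecutive points. For $d=1$ one sorts the points, and repeated points are listed consecutively.

\begin{lemma}\label{lem:path}
For every $\epsilon\in(0,1]$ there is $C_\epsilon$ such that, for all $x_1,\ldots,x_n\in\X$,
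\[
\E\min_{|b|_\infty\le\epsilon}\Big\|\frac1n\sum_{i=1}^n(\zeta_i-b_i)\delta_{x_i}\Big\|\le C_\epsilon f_n .
\]
\end{lemma}

\begin{proof}
Order the points as above, and extend the signs to an infinite sequence. Cut this sequence into consecutive blocks, ending each block as soon as its mean has absolute value at most $\epsilon$. Let $J(i)$ be the block containing $i$. There are at most $\ell$ possible starting points for a block of length $\ell$ containing $i$. Hoeffding's inequality therefore gives
\[
P\{|J(i)|=\ell\}\le2\ell e^{-\epsilon^2(\ell-1)/2}.
\]
All moments of $|J(i)|$ are thus bounded uniformly in $i$.

On each block contained in $\{1,\ldots,n\}$, let $b_i$ be the block mean. On the remaining indices let $b_i=0$. These indices contribute at most $C\E|J(n)|/n\le C_\epsilon f_n$.

A complete block $J$ contributes a measure $\nu_J$ of mass zero and total variation at most $2|J|/n$. Hence $F_{\nu_J}(\theta,t)=0$ unless the half-space separates two consecutive points of $J$. Let $S(\theta,t)$ be the set of $i$ such that $x_i$ and $x_{i+1}$ are separated. Then
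\[
\sum_JF_{\nu_J}(\theta,t)^2\le\frac4{n^2}\sum_{i\in S(\theta,t)}|J(i)|^2 .
\]
Multiplying the blocks by independent signs preserves both the law of the sequence and the block boundaries. Khintchine's inequality, followed by the triangle inequality in $L^{q/2}$, now gives
\[
\Big\{\E\Big|\sum_JF_{\nu_J}(\theta,t)\Big|^q\Big\}^{1/q}\le C_\epsilon n^{-1}|S(\theta,t)|^{1/2}\le C_\epsilon f_n .
\]
Apply \eqref{eq:mink}.
\end{proof}

The next two lemmas serve both directions of the theorem. Fix the covariate law $P_X$ and a \emph{reference} propensity score $e^\circ$. The true propensity score $e$ may depend on $n$. Both take values in $[\eta,1-\eta]$. Put
\[
\gamma_i^\circ=1/e^\circ_{A_i}(X_i),\qquad \bar\nu_a=(e_a/e_a^\circ-1)P_X,
\]
and suppose that $\bar\nu_a$ has mass zero and $\|\bar\nu_a\|\to0$. The choice $e=e^\circ$ gives $\bar\nu_a=0$.

\begin{lemma}\label{lem:competitor}
For every fixed $\epsilon\in(0,1]$ there is, with probability tending to one, a vector $w'\in\Omega$ such that
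\[
\mathcal J(w')\le C\sum_a\|\bar\nu_a\|^2+O_p(f_n^2)+\kappa_n^2\{|\gamma^\circ|_n^2+C\epsilon+o_p(1)\}.
\]
The constant $C$ depends only on $d,p,r$ and $\eta$.
\end{lemma}

\begin{proof}
Fix $a$, and let $\phi_u=(\ind_a\gamma^\circ-1)u(X)-\epsilon\ind_a|u(X)|$. By the minimax theorem,
\begin{equation}\label{eq:dual}
\min_{|b|_\infty\le\epsilon}\Big\|\frac1n\sum_i\{\ind(A_i=a)(\gamma_i^\circ-b_i)-1\}\delta_{X_i}\Big\|=\sup_{u\in\mathcal U}\Pn\phi_u .
\end{equation}
With $c=\epsilon\eta/2$, we have $P\phi_u\le\|\bar\nu_a\|-2cP|u|$. So \eqref{eq:dual} is at most $\|\bar\nu_a\|+Z$, where
\[
Z=\sup_{u\in\mathcal U}\big\{(\Pn-P)(\phi_u+c|u|)-c(\Pn+P)|u|\big\}\ge0 .
\]
Introduce an independent copy of the sample and exchange paired observations at random, as in \citet{Liang2015}. This gives
\[
\E Z\le2\,\E\sup_u\Pn\{\zeta(\phi_u+c|u|)-c|u|\}.
\]

The contraction inequality \citep[Lemma~5]{MeirZhang2003} states that, for $K$-Lipschitz functions $\Phi_i$ and any functional $\Lambda$,
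\[
\E\sup_u\Big\{\Lambda(u)+\sum_i\zeta_i\Phi_i(u_i)\Big\}\le\E\sup_u\Big\{\Lambda(u)+K\sum_i\zeta_iu_i\Big\}.
\]
Apply it given the sample, with $K=1/\eta+2$. The minimax theorem and Lemma~\ref{lem:path} then yield
\[
\E Z\le2\,\E\sup_u\Pn(K\zeta u-c|u|)
=2K\,\E\min_{|b|_\infty\le c/K}\Big\|\frac1n\sum_i(\zeta_i-b_i)\delta_{X_i}\Big\|=O(f_n).
\]

Do this in both groups. The weights $(\gamma_i^\circ-b_i)/n$ are nonnegative because $\gamma_i^\circ\ge1$. By \eqref{eq:basic}, their sum in group $a$ differs from one by at most $\|\bar\nu_a\|+O_p(f_n)=o_p(1)$. Normalising changes the weighted measure by that amount in total variation. The normalised vector $w'$ therefore satisfies
\[
\|\nu_{a,w'}\|\le C\|\bar\nu_a\|+O_p(f_n),\qquad |nw'|_n^2\le|\gamma^\circ|_n^2+C\epsilon+o_p(1).
\]
Since $\lambda_n\|w'\|_2^2=\kappa_n^2|nw'|_n^2$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:recovery}
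Suppose that $n^{1/d}\lambda_n\to\infty$ and that $\|\bar\nu_a\|\le\varsigma\kappa_n$ for a constant $\varsigma\ge0$. Then
\[
|\hat\gamma-\gamma^\circ|_n^2+\kappa_n^{-2}\sum_a\|\hat\nu_a\|^2\le C\varsigma^2+o_p(1),
\]
where $C$ depends only on $d,p,r$ and $\eta$.
\end{lemma}

\begin{proof}
We have $f_n/\kappa_n\to0$. Compare $\hat w$ with the vector of Lemma~\ref{lem:competitor}. Since $\epsilon$ is arbitrary,
\begin{equation}\label{eq:compare}
|\hat\gamma|_n^2+\kappa_n^{-2}\sum_a\|\hat\nu_a\|^2\le|\gamma^\circ|_n^2+C\varsigma^2+o_p(1).
\end{equation}
In particular, $|\hat\gamma|_n=O_p(1)$ and $\|\hat\nu_a\|=o_p(1)$. For smooth $g$, \eqref{eq:smooth} gives
\[
\Pn\ind_a(\hat\gamma-\gamma^\circ)g=\hat\nu_a(g)-\bar\nu_a(g)+O_p(n^{-1/2})=o_p(1).
\]
Smooth functions are dense in $L^2(P_X)$. By Cauchy--Schwarz, the left side is therefore also $o_p(1)$ for $g=1/e_a^\circ$. Summing over $a$ gives $\Pn(\hat\gamma-\gamma^\circ)\gamma^\circ=o_p(1)$. Hence $|\hat\gamma-\gamma^\circ|_n^2=|\hat\gamma|_n^2-|\gamma^\circ|_n^2+o_p(1)$, and \eqref{eq:compare} completes the proof.
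\end{proof}

\begin{lemma}\label{lem:floor}
Let $X$ be uniform and $e_1\equiv1/2$. Along any subsequence on which $n^{1/d}\lambda_n$ is bounded, $|\hat\gamma-2|_n$ does not converge to zero in probability.
\end{lemma}

\begin{proof}
On such a subsequence, Lemma~\ref{lem:competitor} gives $\|\hat\nu_1\|=O_p(f_n)$. We construct a test function showing that weights close to $2$ cannot achieve this.

Fix $M\ge1$, and put $h=(M/n)^{1/d}$ and $v=(h/n)^{1/2}=M^{1/(2d)}f_n$. The constants below do not depend on $M$. Let $\Psi$ be the $d$th derivative of a nonzero function in $C_c^\infty(-1,1)$, and define
\[
G_\nu(\theta,t)=\int\Psi\{(t-\theta^\top x)/h\}\,d\nu(x).
\]
Let $\nu^*=n^{-1}\sum_i(2A_i-1)\delta_{X_i}$ and $Z=G_{\nu^*}/v$. Let $\bar Z$ be $Z$ truncated to $[-1,1]$, and set
\[
u(x)=\iint\bar Z(\theta,t)\,\Psi\{(t-\theta^\top x)/h\}\,dt\,d\sigma(\theta).
\]
Thus $\nu(u)=\iint\bar ZG_\nu$. We establish three properties of $u$.

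First, if $\nu$ has mass zero, then $G_\nu$ is the convolution in $t$ of $F_\nu$ with $h^{-1}\Psi'(\cdot/h)$. By \eqref{eq:basic}, $|\nu(u)|\le C\|\nu\|$.

Second, $\nu^*(u)=vT$ with $T=\iint\min\{|Z|,Z^2\}$. The density of $\theta^\top X$ is bounded above. It is bounded below within distance $3/8$ of the projected centre of the cube. Since $nh\ge1$, we have $\E Z^4\le C$ everywhere. For $h\le1/8$, we have $\E Z^2\ge c$ within distance $1/4$ of that centre. It follows that $\E T\ge c$ and $\E T^2\le C$. By the Paley--Zygmund inequality, $P(T\ge c_1)\ge c_1$ for some $c_1>0$.

Third, $\E\Pn u^2\le Ch^{d+1}$. To see this, let $\tilde u$ be defined with the first observation omitted from $\nu^*$. Truncation is a contraction, so
\[
\|u-\tilde u\|_\infty\le Ch/(nv)=Cv\le Ch^{(d+1)/2}.
\]
For $\phi\in L^2(\X)$, Plancherel's theorem and the bound $|\widehat\Psi(\rho)|^2\le C|\rho|^{d-1}$ give
\[
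\iint G_{\phi\,dx}^2=C\int h^2|\widehat\Psi(h|\xi|)|^2|\xi|^{1-d}|\widehat\phi(\xi)|^2\,d\xi\le Ch^{d+1}\|\phi\|_2^2 .
\]
By duality, $\|\tilde u\|_{L^2(\X)}^2\le Ch^{d+1}$. Since $X_1$ is uniform and independent of $\tilde u$, we get $\E\Pn u^2=\E u(X_1)^2\le Ch^{d+1}$.

Now $\hat\nu_1(u)=\nu^*(u)+\Pn A(\hat\gamma-2)u$ and $h^{(d+1)/2}=\sqrt M\,v$. Therefore
\[
C\|\hat\nu_1\|\ge vT-|\hat\gamma-2|_n\,O_p(\sqrt M\,v).
\]
If $|\hat\gamma-2|_n=o_p(1)$, then $\|\hat\nu_1\|\ge cM^{1/(2d)}f_n$ with probability at least $c_1-o(1)$. For large $M$ this contradicts $\|\hat\nu_1\|=O_p(f_n)$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
We allow any $s\ne\beta$ until the last step. Lemma~\ref{lem:recovery} with $e^\circ=e$ gives $|\hat\gamma-\gamma^*|_n=o_p(1)$ and $\|\hat\nu_a\|=o_p(\kappa_n)$. We have the identity
\begin{equation}\label{eq:decomp}
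\hat\tau-\tau-\Pn\varphi=\Pn(2A-1)(\hat\gamma-\gamma^*)\{Y-\mu_A(X)\}+\hat\nu_1(\mu_1)-\hat\nu_0(\mu_0).
\end{equation}
Given the covariates and treatments, the first term is centred with variance at most $C|\hat\gamma-\gamma^*|_n^2/n$. It is therefore $o_p(n^{-1/2})$.

Multiplying by a cutoff, we may take $m_a$ to be compactly supported. For a deterministic $R=R_n\ge1$, let $\mu^{\le}(x)$ be the sum of its Littlewood--Paley terms with $2^j\le R$, evaluated at $B_a^\top x$. Put $\mu^>=\mu_a-\mu^\le$. Lemma~\ref{lem:ridge} and a geometric sum give
\[
|\hat\nu_a(\mu^\le)|\le CR^{(\beta-s)_+}\|\hat\nu_a\|,\qquad \|\mu^>\|_{L^2(P_X)}\le CR^{-s}.
\]
Moreover,
\[
\hat\nu_a(\mu^>)=\Pn\ind_a(\hat\gamma-\gamma^*)\mu^>+\Pn(\ind_a\gamma^*-1)\mu^> .
\]
The first term is $o_p(R^{-s})$ by Cauchy--Schwarz. The second is a centred average of order $O_p(n^{-1/2}R^{-s})$. Hence
\begin{equation}\label{eq:remainder}
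\hat\tau-\tau-\Pn\varphi=o_p\big(n^{-1/2}+\kappa_nR^{(\beta-s)_+}+R^{-s}\big).
\end{equation}
For $s<\beta$, take $R=\max\{1,\kappa_n^{-1/\beta}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Consider laws with $X$ uniform, $e_1:\X\to[1/4,3/4]$ and $Y=A\,m(X)+\varepsilon$. Here $m\in C^s(\R^k)$ is applied to the first $k$ coordinates, and $\varepsilon$ is an independent standard normal variable. The pairs $(e_1,m)$ form a complete metric space under the $L^2\times C^s$ distance. Let
\[
\mathcal G_N=\big\{(e_1,m):P(|\hat\tau-\tau|>Na_n)\le1/4\text{ for all }n\ge N\big\}.
\]
For each $n$, the law of the sample is continuous in total variation, and $\tau$ is continuous. The displayed probability is thus lower semicontinuous, so $\mathcal G_N$ is closed.

Suppose that $\hat\tau-\tau=O_p(a_n)$ at every such law. Then the sets $\mathcal G_N$ cover the space. By Baire's theorem, one of them contains a ball. Modifying its centre on a sufficiently small cube $U$, we obtain $(e_1^\circ,m^\circ)$ and $c_2>0$ with two properties. First, $e_1^\circ=1/2$ on $U$. Second, $(e_1,m)\in\mathcal G_N$ whenever $e_1=e_1^\circ$ off $U$ and $\|m-m^\circ\|_{C^s}\le c_2$.

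Fix a small $\varsigma>0$. Apply Lemma~\ref{lem:blind} on $U$, choosing $R\asymp(\varsigma\kappa_n)^{-1/\beta}$ so that $\|\Gamma\,dx\|\le\varsigma\kappa_n$. Set
\[
e_1=e_1^\circ+\Gamma/4,\qquad m_\pm=m^\circ\pm c_3R^{-s}\Gamma_0 .
\]
For a small constant $c_3$, both pairs $(e_1,m_\pm)$ lie in $\mathcal G_N$. Here $\bar\nu_1=-\bar\nu_0=\frac12\Gamma\,dx$, so Lemma~\ref{lem:recovery} gives $|\hat\gamma-\gamma^\circ|_n\le C\varsigma+o_p(1)$.

Generate the two samples with the same covariates, treatments and errors. They then have the same weights. The two values of $\hat\tau-\tau$ differ by $2c_3R^{-s}$ times
\[
\Pn A\hat\gamma\Gamma_0-P\Gamma_0\ \ge\ \frac12\int\Gamma\Gamma_0-|\hat\gamma-\gamma^\circ|_n-O_p(n^{-1/2}).
\]
For $\varsigma$ small enough, this exceeds a positive constant with probability tending to one. Along a subsequence, $R^{-s}/a_n\asymp\varrho_n/a_n\to\infty$. For at least one of the two pairs, $P(|\hat\tau-\tau|>Na_n)$ is then at least $1/2-o(1)$. This contradicts membership in $\mathcal G_N$.
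\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}]
Under (c), take $R=n^{1/(2s)}$ in \eqref{eq:remainder}. Then $\kappa_nR^{(\beta-s)_+}=O(n^{-1/2})$, using boundedness of $\lambda_n$ if $s>\beta$. This proves (a), and the central limit theorem gives (b).

Assume (b). Take $X$ uniform, $e_1\equiv1/2$ and $Y$ an independent standard normal variable, so that $V=4$. Since $\Pn\hat\gamma=2$, the conditional law of $\sqrt n\,\hat\tau$ given covariates and treatments is $\mathcal N(0,\,4+|\hat\gamma-2|_n^2)$. Convergence of its characteristic function at $1$ to $e^{-2}$ forces $|\hat\gamma-2|_n=o_p(1)$. Lemma~\ref{lem:floor} now gives $n^{1/d}\lambda_n\to\infty$.

If $s>\beta$, the second requirement of (c) is automatic. If $s<\beta$, Theorem~\ref{thm:rate}(b) with $a_n=n^{-1/2}$ gives $\varrho_n=O(n^{-1/2})$, which is that requirement. All laws used here have the form stated in the theorem.

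The two requirements of (c) are compatible exactly when $1-\beta/s>-1/d$, that is, when $s>s^*$. They are then met by $\lambda_n=n^{-1/d}\log n$. For $s=\beta$, use $\mathcal P(\beta,k)\subset\mathcal P(s',k)$ with $s^*<s'<\beta$.
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:sampled}]
Write $\|\cdot\|_L$ for the criterion with sampled directions. The measure on directions enters the proofs in three places.

\emph{The comparison vector.} Construct $w'$ as in Lemma~\ref{lem:competitor}, using $\sigma$. If $\nu$ is independent of the directions, then $\E(\|\nu\|_L^r\mid\nu)=\|\nu\|^r$. By Markov's inequality, the three discrepancy terms of $\mathcal J(w')$ are multiplied by $O_p(1)$ factors. These factors are bounded by a universal constant with probability $0.9$. Thus \eqref{eq:compare} is unchanged when $\varsigma=0$. When $\varsigma>0$ it holds, with a larger $C$, with probability $0.9-o(1)$. In the Baire argument, the final $1/2$ becomes $0.45$, which still exceeds $1/4$.

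\emph{Ridge representations.} Given $g(x)=\int g_\theta(\theta^\top x)\,d\sigma$, let $\tilde g$ be the corresponding average over the sampled directions. By H\"older's and Markov's inequalities,
\[
|\hat\nu_a(\tilde g)|\le O_p(\|g'\|_{p',r'})\,\|\hat\nu_a\|_L,\qquad
\E\|\tilde g-g\|_{L^2(P_X)}^2\le L_n^{-1}\int\|g_\theta\|_\infty^2\,d\sigma .
\]
For fixed smooth $g$, these bounds and $|\hat\gamma|_n=O_p(1)$ give $\hat\nu_a(g)=o_p(1)$, as Lemma~\ref{lem:recovery} requires.

Now take $g=\mu^\le$ with $R=n^{1/(2s)}$. Condition (c) implies $s>s^*$. By Lemma~\ref{lem:ridge},
\[
\int\|g_\theta\|_\infty^2\,d\sigma\le C\Big(\sum_{2^j\le R}2^{j(d/2-s)}\Big)^2\le CR^{(d-2s^*)_+}\le Cn^{\{(d+1)/(2\beta)-1\}_+}.
\]
So $g-\tilde g$ is independent of the data and has $L^2(P_X)$ norm $O_p(n^{-1/2})$. It can be added to $\mu^>$, and \eqref{eq:remainder} follows.

\emph{The test function.} In Lemma~\ref{lem:floor}, define $u$ and $T$ with the sampled directions. The first two properties hold by the same arguments. Given the data, the new $u(x)$ is an average of $L_n$ independent terms bounded by $Ch$, whose mean is the old $u(x)$. The bound on $\E\Pn u^2$ therefore increases by at most $Ch^2/L_n\le Ch^{d+1}$.

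Finally, $\beta\ge(d+1)/2$ when $r\le2$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sobolev}]
For $r=2$ and $k=d\ge2$, the proof of Lemma~\ref{lem:ridge} uses only \eqref{eq:quad} and \eqref{eq:H}. It therefore needs only the support condition and $\|m\|_2\le C$. Extend $\mu_a$ to an element of $W^{s,2}(\R^d)$. Its Littlewood--Paley terms have $L^2$ norm at most $C2^{-js}$. The bounded density gives $\|\mu^>\|_{L^2(P_X)}\le CR^{-s}$, so the sufficiency proofs are unchanged.

For necessity, use $W^{s,2}(\X)$ in place of $C^s(\R^k)$ in the Baire argument. Interpolation between integer orders gives $\|\Gamma_0\|_{W^{s,2}(\X)}\le CR^s$, which is the only additional fact needed.
\end{proof}

\end{document}
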